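# The Communication Complexity of Distributed Nonconvex Optimization under Matrix Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix stepsizes and smoothness-aware compression give communication bounds in terms of the determinant or the trace of a smoothness matrix. We determine which function of that matrix governs the problem. Let $n$ clients hold nonconvex functions whose average smoothness matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $\Delta$ bound the initial gap. At high accuracy, finding an $\varepsilon$-stationary point takes
$$\widetilde\Theta\Big(\frac{\Delta}{\varepsilon^2}\sum_{k=1}^d\min\big\{n\lambda_k,\ \sqrt{n\lambda_1\lambda_k}\big\}\Big)$$
bits, unless the first polylogarithmically many terms dominate the sum. The lower bound holds for all randomized interactive protocols with unlimited local computation. A new matrix-stepsize method attains the upper bound. One consequence is that a single large eigenvalue can cancel the whole $\sqrt n$ gain of variance reduction while leaving the trace and the normalized determinant almost unchanged.

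## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where the smooth nonconvex function $f_i$ is known only to client $i$. A server must output a point with a small gradient. The cost is the total number of bits sent by the clients.

Curvature often varies greatly between directions, and a smoothness matrix $\mathbf L$ records this variation. Li, Karagulyan and Richtárik (2023b) combine such matrices with variance reduction in det-MARINA and det-DASHA. In their bounds, $\det(\mathbf L)^{1/d}$ takes the place of $\lambda_{\max}(\mathbf L)$. However, the gradient is measured in a norm that depends on the stepsize, and they leave open the best stepsize structure and the use of nonlinear compressors. We address the question behind both problems: for a given norm, how much communication can any method save by exploiting $\mathbf L$?

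### 1.1 Contributions

We show that the $k$-th eigendirection has the price
$$\phi_k:=\min\big\{n\lambda_k,\ \sqrt{n\lambda_1\lambda_k}\big\}.\tag{2}$$
Our method, split-MARINA, pays this price for arbitrary, possibly noncommuting, client matrices with mean $\mathbf L$. Our lower bound shows that no stepsize, compressor, local solver or pattern of interaction can improve on it, apart from logarithmic factors and the first few terms of the sum.

Three consequences follow.

* The complexity is not determined by the trace and the determinant, and it is not additive over eigendirections. Raising one eigenvalue can multiply the price of all the others by $\sqrt n$.
* For spectra $\lambda_k=k^{-\alpha}$ with $1\le\alpha\le2$, the optimal dependence on the number of clients is $n^{1/\alpha}$.
* The determinant describes the most favorable norm. Among determinant-normalized norms that are not nearly exponentially ill-conditioned, the least complexity is $\widetilde\Theta(\sqrt n\,d\det(\mathbf L)^{1/d}\Delta/\varepsilon^2)$.

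## 2 Background and motivation

The costs in this section are summed over clients. We omit initialization and the factor $\Delta/\varepsilon^2$.

### 2.1 Independent sketches and variance reduction

MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2023) compress gradient differences independently on each client. Averaging reduces the compression error, and the cost is $\sqrt n\,d\lambda_1$, against $nd\lambda_1$ for gradient descent. These bounds do not benefit from spectral decay.

### 2.2 Shared sketches and the trace

If all clients use the same sketch, the server can run coordinate descent with importance sampling (Nesterov, 2012) at cost $n\operatorname{tr}(\mathbf L)$. Yue et al. (2023) obtain trace-dependent bounds with shared Gaussian projections. This approach exploits spectral decay but gains nothing from averaging. One might hope to combine the two savings and pay $\sqrt n\operatorname{tr}(\mathbf L)$. We prove that this is impossible.

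### 2.3 Matrix stepsizes and the determinant

Safaryan, Hanzely and Richtárik (2021) adapt each client's sketch to its smoothness matrix, an idea that our method also uses. Li et al. (2023a,b) use a matrix stepsize $\mathbf D$ and measure gradients with the weight $\mathbf D/\det(\mathbf D)^{1/d}$. We allow an arbitrary fixed weight, which covers their criterion and the Euclidean one.

### 2.4 Lower bounds

Oracle lower bounds for stationarity were proved by Carmon et al. (2020), and in fixed dimension by Zhou, Liu and Suzuki (2026) and Ou and Paudice (2027). Peng, Tang and Jia (2026) obtain the factor $\sqrt n$ for finite sums with individually smooth components. These results count queries, so they do not constrain clients who know their own functions. Huang et al. (2022) treat algorithms restricted to a given compressor.

Bit lower bounds for unrestricted protocols are known for convex problems (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021) and for discrete local search (Babichenko, Dobzinski and Nisan, 2019). None of these works gives the joint dependence on $n$ and the spectrum in (2).

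### 2.5 Organization of the paper

Section 3 gives the model and the main theorem. Sections 4 and 5 present the algorithm and the lower bound. Section 6 evaluates the complexity for particular matrices, and Section 7 lists open questions. The proofs are in the appendix.

## 3 Mathematical framework

Throughout, $n\ge2$. We write $\mathbb S^d_{++}$ for the positive definite matrices and $\|x\|_{\mathbf Q}^2=x^\top\mathbf Qx$.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Definition 1.** The gradient of $g$ is $\mathbf Q$-Lipschitz if $\|\nabla g(x)-\nabla g(y)\|_{\mathbf Q^{-1}}\le\|x-y\|_{\mathbf Q}$ for all $x,y$.

**Assumption 2.** Each $\nabla f_i$ is $\mathbf L_i$-Lipschitz, with $\mathbf L_i\in\mathbb S^d_{++}$. We put $\mathbf L:=\frac1n\sum_i\mathbf L_i$.

By Fact 1 in the appendix, $\nabla f$ is then $\mathbf L$-Lipschitz.

**Definition 2 (Protocol).** Client $i$ knows all of $f_i$. The problem parameters and a random string are public. Clients write bits on a public board. The board and the random string determine who speaks next, when to stop, and the output $\hat x$. Each bit is an arbitrary measurable function of the speaker's knowledge.

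Messages from the server are free in this model, since everyone can compute them from the board.

Fix a weight $\mathbf W\in\mathbb S^d_{++}$. For given $\mathbf L_1,\dots,\mathbf L_n$, consider the least $B$ such that a protocol of at most $B$ bits achieves $\|\nabla f(\hat x)\|_{\mathbf W}\le\varepsilon$ with probability at least $2/3$ on every input satisfying the assumptions. Let $\mathcal C$ be the maximum of this number over all $\mathbf L_1,\dots,\mathbf L_n$ with mean $\mathbf L$.

Write $\mathbf W^{1/2}\mathbf L\mathbf W^{1/2}=\mathbf U\operatorname{diag}(\lambda_1,\dots,\lambda_d)\mathbf U^\top$, with $\mathbf U$ orthogonal and $\lambda_1\ge\dots\ge\lambda_d$. After the substitution $x=\mathbf W^{1/2}\mathbf Uy$ we may assume that
$$\mathbf W=\mathbf I,\qquad \mathbf L=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
With $\phi_k$ as in (2), define
$$\Psi_{j}(\varepsilon):=\sum_{k\ge j:\ \lambda_k\Delta\ge\varepsilon^2}\Big(n+\frac{\phi_k\Delta}{\varepsilon^2}\Big),\qquad \ell:=\log\Big(2nd\Big(1+\frac{\lambda_1\Delta}{\varepsilon^2}\Big)\Big).$$

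**Theorem 1.** There is a universal constant $C$ such that, for all $n\ge2$, $d$, $\mathbf L$, $\mathbf W$, $\Delta$ and $\varepsilon$, with $k_0=\lceil C\ell^2\rceil$,
$$\frac{1}{C\ell}\,\Psi_{k_0}(C\varepsilon)\ \le\ \mathcal C\ \le\ C\ell\,\Psi_1(\varepsilon/C).$$

**Remark 1.** The lower bound omits the first $k_0-1$ summands, but $\lambda_1$ still enters every remaining $\phi_k$. Some omission is to be expected. In dimension one, $O(\log(1/\varepsilon))$ value-and-gradient queries suffice (Chewi, Bubeck and Salim, 2023).

## 4 Variance reduction on part of the spectrum

Given a threshold $\theta\ge0$, define the *head* and the *tail* by
$$\mathsf H=\{k:\lambda_k\ge\theta,\ \lambda_k\ge\lambda_1/n\},\qquad \mathsf T=\{k:\theta\le\lambda_k<\lambda_1/n\}.$$
The other coordinates stay at zero. On the head we use a MARINA estimator with a separate refresh probability for each coordinate. On the tail we take rare, long steps with exact partial derivatives. The probabilities are $p_k=\phi_k/(n\lambda_1)$. The stepsize $\mathbf D$ is diagonal, with entries $1/(2\lambda_1)$ on $\mathsf H$ and $1/(2\lambda_k)$ on $\mathsf T$.

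To define the sketches, let $\mathbf P=\operatorname{diag}(p_k)_{k\in\mathsf H}$ and take the spectral decomposition
$$\mathbf M_i:=\mathbf P^{-1/2}(\mathbf L_i)_{\mathsf{HH}}\mathbf P^{-1/2}=\sum_j\sigma_{ij}q_{ij}q_{ij}^\top .$$
Put $\pi_{ij}=\min\{1,\sigma_{ij}/(n\lambda_1)\}$. With independent $\xi_{ij}\sim\operatorname{Be}(\pi_{ij})$, client $i$ uses
$$\mathbf S_iv=\mathbf P^{1/2}\sum_j\xi_{ij}\,\frac{\langle q_{ij},\mathbf P^{-1/2}v\rangle}{\pi_{ij}}\,q_{ij}.$$
It sends the displayed fraction for each $j$ with $\xi_{ij}=1$. All coins are public.

**Algorithm 1 (split-MARINA).**

1. Set $x^0=0$ and $g^0=\nabla_{\mathsf H}f(0)$.
2. For $t=0,\dots,K-1$:
   * Draw fresh sketches and independent coins $c_k\sim\operatorname{Be}(p_k)$.
   * For $k\in\mathsf H$, set $x^{t+1}_k=x^t_k-\mathbf D_{kk}\,g^t_k$.
   * For $k\in\mathsf T$, set $x_k^{t+1}=x_k^t-c_k\mathbf D_{kk}\,\partial_kf(x^t)$.
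   * Set $\tilde g=g^t+\frac1n\sum_i\mathbf S_i\big(\nabla_{\mathsf H}f_i(x^{t+1})-\nabla_{\mathsf H}f_i(x^t)\big)$.
   * For $k\in\mathsf H$, set $g_k^{t+1}=\partial_kf(x^{t+1})$ if $c_k=1$, and $g_k^{t+1}=\tilde g_k$ otherwise.
3. Return $\hat x$ uniformly distributed on $x^0,\dots,x^{K-1}$.

Each partial derivative of $f$ that is used costs one number per client.

### 4.1 Convergence guarantees

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\lambda_1\Delta}{K}+2\theta\Delta .$$
In expectation, the clients send at most $\sum_{k:\lambda_k\ge\theta}(n+2K\phi_k/\lambda_1)$ numbers. A rounded version of the algorithm gives $\mathcal C=O(\ell\,\Psi_1(\varepsilon/20))$.

**Remark 2.** We have $\sum_k\phi_k\le\min\{\sqrt n\,d\lambda_1,\ n\operatorname{tr}(\mathbf L)\}$. Corollary 3 shows that the improvement over both terms can be polynomial.

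## 5 A lower bound for all protocols

### 5.1 Statement

**Theorem 3.** There are universal constants $c,C>0$ such that the following holds when $\mathbf L_1=\dots=\mathbf L_n=\mathbf L$, for every $k\le d$.

(a) If $\lambda_k\Delta\ge C\varepsilon^2$, every protocol with success probability $2/3$ uses at least $nk$ bits.

(b) If $1\le T\le\phi_k\Delta/(Cn\varepsilon^2)$ and $k\ge C\log^2(ndT)$, every such protocol uses at least $c\,nkT$ bits.

### 5.2 Outline of the construction

We first explain (2) informally. The stiffest coordinate serves as a clock. Advancing it by $\xi$ lowers $f$ by about $\varepsilon\xi$, and can change each client's gradient in the top $k$ directions by $\sqrt{\lambda_1\lambda_k}\,\xi$. Once these changes reach $\sqrt n\,\varepsilon$, they move the average gradient by $\varepsilon$, and learning the new average costs $nk$ bits. Acting on it requires a move of length $\varepsilon/\lambda_k$. One stage therefore lowers $f$ by about
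$$\varepsilon^2\max\Big\{\sqrt{n/(\lambda_1\lambda_k)},\ 1/\lambda_k\Big\}=n\varepsilon^2/\phi_k .$$

The difficulty is to stop clients who know their functions from skipping stages. In our instance, the average gradient of stage $t$ is the address of a short key. That key and password $t-1$ together reveal password $t$, and every approximately stationary point displays the last password. The terms that recognize passwords are split into two noisy additive shares.

Several ideas come from earlier work. Peng et al. (2026) use components that are $\sqrt n$ times rougher than their mean. Zhou et al. (2026) use a clock, a rising background, and a hidden channel whose depth is stored at several scales. We implement this geometry differently, so that it is linear in a table that can be shared. Storing a key at a computed address resembles the cheat sheets of Aaronson, Ben-David and Kothari (2016). Our analysis of the shares combines the Hellinger argument of Bar-Yossef et al. (2004) with a Fisher information bound of the kind used by Barnes, Han and Özgür (2020).

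## 6 Complexities for particular matrices

Here $\widetilde\Theta$ hides powers of $\ell$.

### 6.1 A fixed norm

**Corollary 1.** Suppose that $\varepsilon^2\le c\lambda_d\Delta/\sqrt n$ and $\sum_{k\ge k_0}\phi_k\ge\ell^{-O(1)}\sum_k\phi_k$. Then
$$\mathcal C=\widetilde\Theta\Big(\frac{\Delta}{\varepsilon^2}\sum_{k}\phi_k\Big).$$
The second hypothesis holds whenever $d\ge k_0$ and $\lambda_{k_0}\ge\ell^{-O(1)}\lambda_1$.

In the next two corollaries, $\mathbf W=\mathbf I$, $d\ge\max\{n,k_0\}$ and $\varepsilon^2\le c\lambda_d\Delta/\sqrt n$.

**Corollary 2 (One outlier).** The matrices $\mathbf I$ and $\operatorname{diag}(n,1,\dots,1)$ have the same trace and the same $\det^{1/d}$ up to a factor of two. Their complexities are, respectively,
$$\widetilde\Theta\big(\sqrt n\,d\Delta/\varepsilon^2\big)\qquad\text{and}\qquad\widetilde\Theta\big(nd\Delta/\varepsilon^2\big).$$

**Corollary 3 (Power laws).** For $\lambda_k=k^{-\alpha}$ with fixed $\alpha\ge0$, the coefficient of $\Delta/\varepsilon^2$ is as follows, up to logarithmic factors.

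| Decay | MARINA, DASHA | Shared sketch | Optimal |
|---|---|---|---|
| $0\le\alpha\le1$ | $\sqrt n\,d$ | $nd^{1-\alpha}$ | $\min\{nd^{1-\alpha},\sqrt n\,d^{1-\alpha/2}\}$ |
| $1\le\alpha\le2$ | $\sqrt n\,d$ | $n$ | $n^{1/\alpha}$ |
| $\alpha\ge2$ | $\sqrt n\,d$ | $n$ | $\sqrt n$ |

### 6.2 Determinant normalization

We now fix $\mathbf L$ in the original coordinates and let $\mathbf W$ vary.

**Corollary 4.** Let $T_0=\det(\mathbf L)^{1/d}\Delta/(\sqrt n\,\varepsilon^2)\ge C$, let $k_1=\lceil C\log^2(ndT_0)\rceil$, and suppose that $d\ge2k_1$. For every $\mathbf W$ with $\det\mathbf W=1$ and $\lambda_1/\lambda_d\le2^{d/k_1}$,
$$\mathcal C\ge c\,\sqrt n\,d\,\det(\mathbf L)^{1/d}\Delta/\varepsilon^2 .$$
The weight $\mathbf W=\det(\mathbf L)^{1/d}\mathbf L^{-1}$ attains this bound up to a factor $O(\log(ndT_0))$.

Thus the weight proportional to $\mathbf L^{-1}$, which is the main choice of Li et al. (2023b), is essentially the easiest determinant-normalized criterion. By Corollary 2, its rate does not carry over to the Euclidean norm.

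## 7 Future work

i) Theorem 1 is not tight when the first $O(\ell^2)$ terms dominate. That case is related to low-dimensional stationarity. ii) We take the worst case over client matrices with a given mean. Particular heterogeneous families may be easier. iii) Algorithm 1 uses eigendecompositions of the smoothness matrices, and cheaper implementations would be useful.

---

## A Notations

Unsubscripted norms are Euclidean or operator norms, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Symbols introduced in Appendix C are local to it.

## B Basic facts

**Fact 1.** The $\mathbf Q$-Lipschitz property is preserved when $\mathbf Q$ increases, and the matrices add when functions are added. The property holds if $-\mathbf Q\preceq\nabla^2g\preceq\mathbf Q$ everywhere. It implies
$$g(x+u)\le g(x)+\langle\nabla g(x),u\rangle+\tfrac12\|u\|^2_{\mathbf Q},\qquad \|\nabla g(x)\|^2_{\mathbf Q^{-1}}\le2\big(g(x)-\inf g\big).$$

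*Proof.* Definition 1 says that $\langle\nabla g(x)-\nabla g(y),u\rangle\le\|x-y\|_{\mathbf Q}\|u\|_{\mathbf Q}$ for all $u$. This gives monotonicity, and additivity follows by Cauchy–Schwarz. The other claims are the usual scalar facts applied to $g(\mathbf Q^{-1/2}\,\cdot)$. ∎

**Fact 2.** For a standard Gaussian vector $g$ and an event $E$ of positive probability, $\|\mathbb E[g\mid E]\|^2\le2\log(1/\Pr E)$.

*Proof.* With $a=\mathbb E[g\mid E]$, Jensen's inequality gives $e^{\|a\|^2}\le\mathbb E[e^{\langle a,g\rangle}\mid E]\le e^{\|a\|^2/2}/\Pr E$. ∎

**Fact 3** (Bobkov and Chistyakov, 2014). Let $\mathsf M(X)$ be the essential supremum of the density of $X$. Independent random vectors in $\mathbb R^q$ with bounded densities satisfy
$$\mathsf M\Big(\sum_iX_i\Big)^{-2/q}\ge\frac1e\sum_i\mathsf M(X_i)^{-2/q}.$$

We also use the rectangle property. A deterministic $B$-bit protocol has at most $2^B$ transcripts, and the inputs producing a given transcript form a product set across clients.

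## C Analysis of split-MARINA

### C.1 Proof of Theorem 2

Rescale $f$ so that $\lambda_1=1$. Then $p_k=\lambda_k$ on $\mathsf T$, and $p_k=\sqrt{\lambda_k/n}\ge1/n$ on $\mathsf H$. We allow every transmitted number to be rounded, independently and without bias, to a neighboring multiple of $h$. This adds variance at most $h^2$. The unrounded algorithm is the case $h=0$.

**The sketches.** Put $\delta^t=x^{t+1}-x^t$ and $v=\nabla f_i(x^{t+1})-\nabla f_i(x^t)$, and let $a_j=\langle q_{ij},\mathbf P^{-1/2}v_{\mathsf H}\rangle$. Then
$$\sum_j\frac{a_j^2}{\sigma_{ij}}=v_{\mathsf H}^\top\big((\mathbf L_i)_{\mathsf{HH}}\big)^{-1}v_{\mathsf H}\le\|v\|^2_{\mathbf L_i^{-1}}\le\|\delta^t\|^2_{\mathbf L_i}.\tag{3}$$
The first inequality restricts the supremum defining the dual norm to vectors supported on $\mathsf H$. The sketch is unbiased, and given $\delta^t$,
$$\mathbb E\|\mathbf S_iv_{\mathsf H}-v_{\mathsf H}\|^2_{\mathbf P^{-1}}=\sum_j(\pi_{ij}^{-1}-1)a_j^2\le n\|\delta^t\|_{\mathbf L_i}^2.\tag{4}$$
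The expected number of sketch coefficients per iteration is at most
$$\frac1n\sum_i\operatorname{tr}\mathbf M_i=\sum_{k\in\mathsf H}\frac{\lambda_k}{p_k}=\sum_{k\in\mathsf H}\phi_k.$$
Partial derivatives cost a further $\sum_{k\in\mathsf H\cup\mathsf T}\phi_k$ numbers per iteration, and initialization costs $n|\mathsf H|$. This proves the stated count.

**Convergence.** Let $e^t=g^t-\nabla_{\mathsf H}f(x^t)$ and $A_t=\|g^t\|^2+\|\nabla_{\mathsf T}f(x^t)\|^2$. Write $\mathbb E_t$ for expectation given the state at time $t$. The update rule gives
$$\mathbb E_t\langle\nabla f(x^t),\delta^t\rangle=-\tfrac14\big(\|\nabla_{\mathsf H\cup\mathsf T}f(x^t)\|^2+A_t-\|e^t\|^2\big),\qquad \mathbb E_t\|\delta^t\|_{\mathbf L}^2\le\tfrac14(A_t+dh^2).$$
Coordinate $k$ of the error is reset with probability $p_k$. By (4) and independence across clients,
$$\mathbb E_t\|e^{t+1}\|^2_{\mathbf P^{-1}}\le\|e^t\|^2_{\mathbf P^{-1}}-\|e^t\|^2+\mathbb E_t\|\delta^t\|^2_{\mathbf L}+2dh^2 .$$
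Let $\Phi_t=f(x^t)-\inf f+\frac14\|e^t\|^2_{\mathbf P^{-1}}$. When we combine these estimates with Fact 1, the coefficient of $A_t$ is $-\frac14+\frac3{16}<0$. Hence
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac14\|\nabla_{\mathsf H\cup\mathsf T}f(x^t)\|^2+dh^2,\qquad \mathbb E\Phi_0\le\Delta+ndh^2 .$$
Put $\Delta'=\Delta+d(n+K)h^2$, so that $\mathbb E\Phi_t\le\Delta'$ for $t\le K$. By Fact 1, the coordinates outside $\mathsf H\cup\mathsf T$ contribute at most $2\theta\Phi_t$ to $\|\nabla f(x^t)\|^2$. Telescoping gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le4\Delta'/K+2\theta\Delta'.$$
For $h=0$ this is the first claim.

**Bits.** Take $\theta=\varepsilon^2/(400\Delta)$, $K=\lceil800\Delta/\varepsilon^2\rceil$ and $h^2=\Delta/(d(n+K))$. Then $\Delta'=2\Delta$, and $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $0.98$. If $\mathsf H\cup\mathsf T$ is empty, nothing is sent. Otherwise $K=O(\Delta/\varepsilon^2)$, and the expected number of messages is $O(\Psi_1(\varepsilon/20))$.

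We have $\mathbb E\|\nabla f(x^t)\|^2\le4\Delta$. Also $A_t\le8\Phi_t$, so $\mathbb E\|\delta^t\|_{\mathbf L}^2\le5\Delta$. Since $\sigma_{ij}\le n^2$, inequality (3) gives $\sum_ja_j^2/\pi_{ij}\le(n+n^2)\|\delta^t\|^2_{\mathbf L_i}$. By Markov's inequality, with probability $0.99$ all transmitted sketch coefficients and all $\partial_kf(x^t)$ have magnitude $O(\sqrt{n^3K\Delta})$.

The clients send their integer multiples of $h$ modulo a sufficiently large integer of size $\operatorname{poly}(n,d,K)$. On the above event, this determines every sketch coefficient and every sum over clients of rounded partial derivatives. These are the only quantities the algorithm uses. Each message has $O(\ell)$ bits. Aborting after $100$ times the bound on the expected number of messages loses probability at most $0.01$. ∎

## D Analysis of the lower bound

### D.1 The hard instance

Fix $T=2^J$, a real $R\in[1,\sqrt n]$ and an integer $r$. Put
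$$\delta=10^{-4},\qquad m=\lceil C_m\log(2nrT)\rceil,\qquad N=2^m .$$
Universal constants are chosen in this order: $\Lambda$ large, then $\mu,\mu',\varepsilon_0$ successively small, then $C_m$ large. Finally, we assume $r\ge C\log^2(2nrT)$ with $C$ sufficiently large. Split the clients into a group $\mathcal A$ of size $\lfloor n/2\rfloor$ and a group $\mathcal B$ of size $\lceil n/2\rceil$.

**Codes.** By a volume argument, the unit ball of $\mathbb R^m$ contains a set $\mathcal U$ of $N$ points at pairwise distances greater than $1/2$.

For $1\le t\le T$, client $i$ receives an independent uniform vector $G_{t,i}\in[-1,1]^r$. Let
$$S_t=(nr)^{-1/2}\sum_iG_{t,i}.$$
There is a finite subset $\mathcal Z$ of the unit ball of $\mathbb R^r$, with pairwise distances greater than $16\delta$, such that
$$\Pr[\operatorname{dist}(S_t,\mathcal Z)\le\delta]\ge\tfrac23\,33^{-r}.\tag{5}$$
Indeed, $\mathbb E\|S_t\|^2=1/3$, so $\|S_t\|\le1$ with probability at least $2/3$. Take a maximal $\delta$-separated subset of the ball. At most $33^r$ of its points lie within $16\delta$ of any given one. Greedy coloring splits it into $33^r$ classes with the required separation, and one of them satisfies (5).

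**Cutoffs.** Fix the following smooth functions with values in $[0,1]$.

* The bump $b(y)$ is a nonincreasing function of $\|y\|$. It equals $1$ for $\|y\|\le1/8$ and $0$ for $\|y\|\ge1/4$. We use the same profile in every dimension.
* The step $\sigma$ is nondecreasing, equals $0$ on $(-\infty,2]$ and $1$ on $[4,\infty)$, and satisfies $\sum_{t\in\mathbb Z}\sigma'(s-t)=1$. For example, let $\sigma'$ be the convolution of $1_{[0,1]}$ with a smooth probability density supported in $[2,3]$.
* The window $\omega$ equals $1$ on $[2,9]$ and vanishes outside $[1,10]$.

For $u\in\mathcal U$, define the *pull*
$$U(y;u)=b(y/16)\big(12+\langle u,y\rangle-\tfrac12\|y\|^2\big).$$
It is nonnegative and linear in $(1,u)$, and $\nabla_yU=u-y$ for $\|y\|\le2$. All these functions and their first two derivatives are bounded by universal constants.

**The tree.** A *node* is a pair $a=(j,t)$ with *level* $0\le j\le J$ and *date* $t\in\{2^j,2\cdot2^j,\dots,T\}$. For $j\ge1$, its children are $(j-1,t)$ and $(j-1,t-2^{j-1})$. We write $a^+$ for the parent of $a$, and abbreviate the leaf $(0,t)$ to $t$.

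At clock value $s$, the *age* of $a$ is $\tau_a=(s-t)/2^j$. Put $\sigma_a=\sigma(\tau_a)$ and $\omega_a=\omega(\tau_a)$, with $\sigma_{a^+}=0$ for the root. Call $a$ *live* if $\tau_a\in[2,9]$.

For a nonroot node, $\tau_a\in\{2\tau_{a^+},2\tau_{a^+}+1\}$. Hence $\sigma_a-\sigma_{a^+}\ge0$, and except at the root this difference vanishes unless $a$ is live.

For $a=(j,t)$ and $a'=(j',t')$, write $a\to a'$ if $|j-j'|\le1$, $t'\le t$, and the two nodes are simultaneously live for some $s$. In particular, $a\to a$. Each node belongs to $O(1)$ arrows.

**Variables.** The vector $x$ consists of the clock $s\in\mathbb R$, which comes first, and the following blocks, called registers.

* Each level $j$ has ten registers in $\mathbb R^m$. Node $(j,t)$ uses number $(t/2^j)\bmod10$. We write $y_a$ for that register divided by $2^{j/2}$.
* There are ten key registers in $\mathbb R^m$, counted as level $0$, and ten work registers in $\mathbb R^r$. We write $\kappa_t$ and $w_t$ for those numbered $t\bmod10$.

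The dimension is $1+10m(J+2)+10r\le11r$. Different users of one register have windows with disjoint supports.

**Functions.** The *secrets* are a password $u_a\in\mathcal U$ for each node and a key $v_t\in\mathcal U$ for each leaf. There are also maps $h_t:\mathcal Z\to\mathcal U$. Below, $j$ is the level of $a$ or of the $m$-dimensional register $Y$, and $w$ ranges over the ten work registers. Define
$$F_{\rm pub}=-s+2\sum_{t=1}^T\sigma_t+(s-T-2)_+^2+\Lambda\sum_Y\big(\|Y\|-2^{j/2}\big)_+^2+\frac\mu2\sum_w\|w\|^2,$$
$$F_i=-\mu\sum_t\omega_t\,b\Big(\frac{w_t}{\Lambda R}\Big)\sqrt{\frac nr}\,\langle G_{t,i},w_t\rangle,$$
$$F_{\rm key}=-\mu'\sum_t\omega_t\sum_{z\in\mathcal Z}b\Big(\frac{w_t-z}{32\delta}\Big)U\big(\kappa_t;h_t(z)\big),$$
and
$$\begin{aligned}F_{\rm hid}={}&-2\sum_a2^j(\sigma_a-\sigma_{a^+})\,b\big(2(y_a-u_a)\big)\\&-\mu\sum_{a\to a'}2^{j/2}\omega_a\omega_{a'}\,b(y_a-u_a)\,U(y_{a'};u_{a'})\\&-\mu\sum_t\omega_{t-1}\,b(y_{t-1}-u_{t-1})\;\omega_t\,b(\kappa_t-v_t)\,U(y_t;u_t).\end{aligned}$$
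For $t=1$, the factor $\omega_0\,b(y_0-u_0)$ means $1$. We call the three kinds of summands of $F_{\rm hid}$ *reward*, *arrow* and *forward* rules. The terms multiplied by $\Lambda$ are *walls*. The ideal objective is
$$F=F_{\rm pub}+F_{\rm key}+F_{\rm hid}+\frac1n\sum_iF_i .$$

**Tables.** There are $O(T)$ rules. The *trigger* $c_e$ of a rule $e$ is the secret, or pair of secrets, in its displayed $b$ factors. Its *payload* in $\mathbb R^{1+m}$ is $(1,0)$ for a reward, and $(1,u)$ for a rule containing $U(\cdot\,;u)$. The rule is the inner product of its payload with a function $\Gamma_{e,c_e}(x)$, where the family $(\Gamma_{e,c})$ over all possible triggers $c$ is public.

For a table $X=(X_{e,c})$ with blocks in $\mathbb R^{1+m}$, put
$$H[X]=\sum_{e,c}\langle X_{e,c},\Gamma_{e,c}\rangle,\qquad\|X\|_\infty=\max_{e,c}\|X_{e,c}\|.$$
Then $F_{\rm hid}=H[X^\star]$, where $X^\star$ contains the payload of $e$ at $(e,c_e)$ and is zero elsewhere. Each secret occurs in $O(1)$ rules. Changing one secret therefore changes $X^\star$ by at most a universal constant $C_1$ in squared Euclidean norm.

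Let $\nu^2=2C_1/\log N$ and $\eta=c\,\varepsilon_0/(T\sqrt m)$. Take independent Gaussian tables $M\sim\mathcal N(0,\nu^2\mathbf I)$ and $\alpha,\beta\sim\mathcal N(0,\mathbf I)$. Set
$$X^{\mathcal A}=X^\star+M+\eta\alpha,\qquad X^{\mathcal B}=M+\eta\beta .$$
The clients' functions are
$$f_i=F_{\rm pub}+F_i+\begin{cases}\dfrac n{|\mathcal A|}\big(H[X^{\mathcal A}]+F_{\rm key}\big),&i\in\mathcal A,\\[2mm]-\dfrac n{|\mathcal B|}H[X^{\mathcal B}],&i\in\mathcal B.\end{cases}$$
Thus $f=F+\eta H[\alpha-\beta]$.

**Distributions.** Under the law $\mathbb Q$, the vectors $G_{t,i}$, the secrets, the maps $h_t$ and the Gaussian tables are all independent, and the secrets and maps are uniform.

Let $\mathcal E_0$ be the event that every $S_t$ lies within $\delta$ of a point $z_t\in\mathcal Z$. This point is then unique. Let $\mathcal E_t$ be the condition $h_t(z_t)=v_t$, and put $\mathcal E=\bigcap_{t=0}^T\mathcal E_t$. By (5),
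$$\mathbb Q(\mathcal E)\ge\big(\tfrac23\,33^{-r}/N\big)^T.\tag{6}$$
The hard distribution is $\mathbb P=\mathbb Q(\cdot\mid\mathcal E)$. For $t\ge1$, let $\mathbb P_t$ be the law obtained by omitting the condition $\mathcal E_t$.

### D.2 Technical lemmas

Let $\mathbf L_R=\sqrt n\operatorname{diag}(R,1/R,\dots,1/R)$. Note that $\mathbf L_R\succeq\mathbf I$.

**Lemma 1 (Regularity).** With $\mathbb P$-probability at least $0.99$, every $\nabla f_i$ is $C\mathbf L_R$-Lipschitz, $f(0)-\inf f\le CT$, and $\sup\|\nabla f-\nabla F\|\le\varepsilon_0$.

**Lemma 2 (Stationary points).** On $\mathcal E$, every $x$ with $\|\nabla F(x)\|\le2\varepsilon_0$ satisfies $\|y_T-u_T\|\le1/8$.

**Lemma 3 (A missing key).** For each $t$, a deterministic protocol of at most $nrT$ bits outputs $u_T$ with $\mathbb P_t$-probability at most $1/(1000T)$.

**Lemma 4 (Locating the sums).** Fix all variables except the $G_{t,i}$ with $i\in\mathcal B$, which are independent and uniform. Suppose that the transcript of a deterministic $B$-bit protocol determines sets $\mathcal Z_1,\dots,\mathcal Z_T\subset\mathbb R^r$ of at most $Q$ points each. Then
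$$\Pr[\operatorname{dist}(S_t,\mathcal Z_t)\le\delta\text{ for all }t]\le Q^T(6\delta)^{rT}\,2^{2B/n}.$$

### D.3 Proof of Theorem 3

**The normalized bound.** Suppose that a protocol of $B=nrT$ bits finds an $\varepsilon_0$-stationary point with probability $2/3$ whenever the smoothness and gap bounds of Lemma 1 hold. Extend it arbitrarily to other inputs. Round the register $y_T$ of its output to the nearest point of $\mathcal U$, and call a run *successful* if the result is $u_T$. By Lemmas 1 and 2, we can fix the random string so that $\mathbb P(\text{success})\ge0.65$.

We now extract from the transcript $\Pi$ a short list of candidates for each $z_t$. Let $\mathcal H_t$ be the set of maps $h:\mathcal Z\to\mathcal U$ which, when substituted for $h_t$, are consistent with all messages of group $\mathcal A$ in $\Pi$. This set depends only on $\Pi$ and the other inputs of $\mathcal A$. Call it *large* if it contains at least a fraction $2^{-B}/(100NT)$ of all maps. In that case let
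$$\mathcal Z_t=\Big\{z\in\mathcal Z:\ \Pr_{h\in\mathcal H_t}[h(z)=v_t]\ge8/N\Big\},$$
where $h$ is uniform on $\mathcal H_t$. Otherwise let $\mathcal Z_t=\emptyset$.

*The lists are short.* For a large set, the uniform law on $\mathcal H_t$ has relative entropy at most $B+\log(100NT)$ with respect to the uniform law on all maps. The latter is a product measure, so this relative entropy is at least the sum of those of the coordinates. A coordinate with $\rho=\Pr[h(z)=v_t]\ge8/N$ contributes at least $\rho\log(\rho N)-\rho\ge1/N$. By the assumption on $r$,
$$|\mathcal Z_t|\le N\big(B+\log(100NT)\big)\le2^r/N.\tag{7}$$

*The lists contain the addresses.* Under $\mathbb P_t$, the map $h_t$ is uniform and independent of all other variables. Hence
$$\mathbb P(\,\cdot\,)=N\,\mathbb P_t(\,\cdot\,\cap\mathcal E_t).\tag{8}$$
For fixed values of the other variables, the transcripts partition the possible maps $h_t$ into at most $2^B$ sets $\mathcal H_t$. Given also $\Pi$, the map $h_t$ is uniform on $\mathcal H_t$ under $\mathbb P_t$. Therefore (8) gives
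$$\mathbb P(\mathcal H_t\text{ is not large})\le\frac1{100T}.$$
Success, $z_t$ and $\mathcal Z_t$ are determined by $\Pi$ and the other variables. By (8) and Lemma 3,
$$\mathbb P(\text{success},\ \mathcal H_t\text{ large},\ z_t\notin\mathcal Z_t)\le N\cdot\frac8N\,\mathbb P_t(\text{success})\le\frac8{1000T}.$$
A union bound shows that $\mathbb P(z_t\in\mathcal Z_t\text{ for all }t)\ge1/2$.

*The contradiction.* The lists depend on the vectors $G_{t,i}$, $i\in\mathcal B$, only through $\Pi$. Lemma 4 therefore applies under $\mathbb Q$. With (6) and (7), it gives
$$\tfrac12\big(\tfrac23\,33^{-r}/N\big)^T\le(2^r/N)^T(24\delta)^{rT}.$$
This implies $1\le(4752\,\delta)^{rT}$, which is false. Hence more than $nrT$ bits are needed.

**Part (b).** Round $T$ down to a power of two. Take
$$r=\lfloor k/11\rfloor,\qquad R=\min\big\{\sqrt n,\sqrt{\lambda_1/\lambda_k}\big\},\qquad \lambda=\frac{\lambda_kR}{C_2\sqrt n}=\frac{\phi_k}{C_2n},$$
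where $C_2$ is the constant of Lemma 1. Place the functions
$$x\mapsto\frac{\varepsilon^2}{\lambda\varepsilon_0^2}\,f_i\Big(\frac{\lambda\varepsilon_0}{\varepsilon}\,x\Big)$$
on the leading coordinates of $\mathbb R^d$. They use at most $k$ coordinates, and their smoothness matrix there is $C_2\lambda\mathbf L_R=\operatorname{diag}(\lambda_kR^2,\lambda_k,\dots,\lambda_k)$. Their gradients are therefore $\mathbf L$-Lipschitz.

The gap is at most $C_2^2nT\varepsilon^2/(\phi_k\varepsilon_0^2)\le\Delta$, and $\varepsilon$-stationary points correspond to $\varepsilon_0$-stationary points of the unscaled instance. Thus $nrT\ge c\,nkT$ bits are needed.

**Part (a).** Take $r=k$, $T=1$ and $f_i(x)=\frac12\|x\|^2-\sqrt{n/r}\,\langle G_{1,i},x\rangle$ on $\mathbb R^r$. Then $\nabla f(x)=x-S_1$, and the gap is at most $2$ with probability at least $11/12$. A protocol for accuracy $\delta$ thus locates $S_1$ within distance $\delta$ with probability at least $1/2$. If it used at most $nr$ bits, Lemma 4 would give $1/2\le(24\delta)^r$, which is false. (That lemma needs no assumption on $r$.) Rescale as above, with $\lambda=\lambda_k$ and $\delta$ in place of $\varepsilon_0$. ∎

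## E Proofs of Theorem 1 and the corollaries

**Theorem 1.** The upper bound is Theorem 2. Let $k\ge k_0$ and $\lambda_k\Delta\ge C\varepsilon^2$. Apply Theorem 3(a), and also Theorem 3(b) with $T=\phi_k\Delta/(Cn\varepsilon^2)$ if this number is at least one. Since $\log(ndT)\le\ell$, we obtain
$$\mathcal C\ge c\,k\big(n+\phi_k\Delta/\varepsilon^2\big).\tag{9}$$
Divide by $k$, sum over these $k$, and use $\sum_{k\le d}1/k=O(\ell)$. ∎

**Corollary 1.** We have $\sqrt n\lambda_k\le\phi_k\le\sqrt n\lambda_1$. The accuracy hypothesis therefore removes the eigenvalue cutoff in $\Psi$ and makes the terms $n$ negligible. The same inequalities show that $\sum_{k<k_0}\phi_k\le k_0(\lambda_1/\lambda_{k_0})\phi_{k_0}$. ∎

**Corollary 2.** The claim on traces and determinants follows from $d\ge n$. For $\mathbf I$, all $\phi_k$ equal $\sqrt n$. For the second matrix, $\phi_1=n^{3/2}\le nd$ and $\phi_k=n$ for $k\ge2$. Use Theorem 2, and (9) with $k=d$. ∎

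**Corollary 3.** Corollary 1 applies. Since $\phi_k$ is nonincreasing, $\sum_k\phi_k$ is within a factor $1+\log d$ of
$$\max_kk\phi_k=\max_k\min\{nk^{1-\alpha},\sqrt n\,k^{1-\alpha/2}\}.$$
In the three ranges, the maximum is attained up to a constant at $k=d$, $k=\lfloor n^{1/\alpha}\rfloor$ and $k=1$. ∎

**Corollary 4.** Let $g=\det(\mathbf L)^{1/d}$. For $\mathbf W=g\mathbf L^{-1}$, all $\lambda_k$ equal $g$, and Theorem 2 gives the upper bound.

For any admissible $\mathbf W$, we have $\prod_k\lambda_k=g^d$ and $\lambda_1\le2^{d/k_1}g$. Hence
$$\prod_{k>k_1}\lambda_k\ge2^{-d}g^{d-k_1}\ge(g/4)^{d-k_1}.$$
The geometric mean of $k_1+1,\dots,d$ is at least $d/e$, so some $k>k_1$ satisfies $k\lambda_k\ge dg/11$. As $\phi_k\ge\sqrt n\lambda_k$, Theorem 3(b) applies with $T=c\,dT_0/k\in[1,dT_0]$. It gives $\mathcal C\ge c\,ndT_0$. ∎

## F Proofs of the technical lemmas

### F.1 Proof of Lemma 1

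Near any point, $O(1)$ rules per level are active, and each has at most one active trigger. A rule of level $j$ in $H[X]$ has amplitude $O(2^j\|X\|_\infty)$. It varies on the scale $2^j$ in $s$, and on the scale $2^{j/2}$ in registers of levels $j-1,j,j+1$. Its second derivative in a direction $\xi$ is therefore bounded in absolute value by
$$C\|X\|_\infty\big(2^{-j}\xi_s^2+\|\xi_{j-1}\|^2+\|\xi_j\|^2+\|\xi_{j+1}\|^2\big),$$
where $\xi_j$ is the component on level $j$. Summing over levels gives
$$\|\nabla^2H[X]\|\le C\|X\|_\infty,\qquad |H[X]|+\|\nabla H[X]\|\le CT\|X\|_\infty .$$

A table has $O(TN^2)\le8^m$ blocks. By Gaussian concentration, with probability $0.99$ every block of $M/\nu$, $\alpha$ and $\beta$ has norm at most $C\sqrt m$. This event is independent of $\mathcal E$. On it, both shares have $\|\cdot\|_\infty\le C$. By the choice of $\eta$, the value and gradient of $f-F$ are at most $\varepsilon_0$.

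The gradients of $F_{\rm pub}$ and $F_{\rm key}$ are $C\mathbf I$-Lipschitz. For $F_{\rm key}$ we use that the bumps around distinct $z$ have disjoint supports.

For $\|g\|\le\sqrt n$, the function $b(w/(\Lambda R))\langle g,w\rangle$ has value, gradient and Hessian bounded by $C\sqrt nR$, $C\sqrt n$ and $C\sqrt n/R$. At most ten summands of $F_i$ are active, so
$$|\xi^\top\nabla^2F_i\,\xi|\le C\sqrt n\big(R\xi_s^2+2|\xi_s|\|\xi_w\|+\|\xi_w\|^2/R\big)\le2C\|\xi\|^2_{\mathbf L_R}.$$
Fact 1 now gives the smoothness claim.

Finally, $F(0)=0$, $-s+(s-T-2)_+^2\ge-T-3$, and $|F_{\rm hid}|+|F_{\rm key}|\le CT$. On $\mathcal E$ we have $\|S_t\|\le2$. Each work register thus contributes at least $\frac\mu2\|w\|^2-2\mu\|w\|\ge-2\mu$ to $F_{\rm pub}+\frac1n\sum_iF_i$. The remaining terms are nonnegative, so $\inf F\ge-CT$. ∎

### F.2 Proof of Lemma 2

**Step 1: the registers are bounded.** On an $m$-dimensional register $Y$ of level $j$, the terms other than the wall have gradient at most $C2^{j/2}$, with $C$ independent of $\Lambda$. If $\|Y\|\ge2\cdot2^{j/2}$, the wall has gradient at least $2\Lambda2^{j/2}$. For large $\Lambda$, it follows that all $\|y_a\|$ and $\|\kappa_t\|$ are less than $2$.

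On a work register, $\frac1n\sum_iF_i$ has gradient at most $C\mu$, with $C$ independent of $\Lambda$ and $R$. Choose $\mu'$ so that the gradient of $F_{\rm key}$ there is at most $\mu\delta$, and take $2\varepsilon_0\le\mu\delta$. The quadratic term then forces $\|w\|\le C+2<\Lambda/8$. So the cutoff in $F_i$ equals one near $x$.

**Step 2: live leaves display their keys.** Let leaf $t$ be live. Then
$$\nabla_{w_t}F=\mu(w_t-S_t)+\nabla_{w_t}F_{\rm key}.$$
Hence $\|w_t-S_t\|\le2\delta$ and $\|w_t-z_t\|\le3\delta$. The $t$-th summand of $F_{\rm key}$ is therefore $-\mu'U(\kappa_t;v_t)$.

The only other terms that depend on this key register are its wall and forward rule $t$. Both have nonnegative derivative in the direction $\kappa_t-v_t$. For the wall this holds because it is convex and minimized at $v_t$. Thus
$$\mu'\|\kappa_t-v_t\|^2\le2\varepsilon_0\|\kappa_t-v_t\|,$$
and $b(\kappa_t-v_t)=1$ for small $\varepsilon_0$.

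**Step 3: passwords propagate.** Let $a'$ be live. No other user of its register is active. Apart from the wall, each term depending on that register is a nonpositive multiple of a bump centered at $u_{a'}$, of $U(y_{a'};u_{a'})$, or of their product. All these terms, and the wall, have nonnegative derivative in the direction $y_{a'}-u_{a'}$.

Suppose that some rule containing $U(y_{a'};u_{a'})$ has all its other bump and window factors equal to one. Its contribution to that derivative, taken in the unscaled register, is at least $\frac\mu2\|y_{a'}-u_{a'}\|^2$. Consequently,
$$\|y_{a'}-u_{a'}\|\le4\varepsilon_0/\mu\le1/16.$$

Call a live node *open* if $\|y_a-u_a\|\le1/8$, and *closed* otherwise. Put $V_a=b(2(y_a-u_a))$. We obtain three facts.

1. For live $a$, $V_a=1$ if $a$ is open, by the arrow $a\to a$. If $a$ is closed, then $V_a=0$.
2. If $a$ is open, $a'$ is live and $a\to a'$, then $a'$ is open.
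3. A live leaf $t$ is open if $t=1$ or leaf $t-1$ is open. This uses Step 2.

The live leaves are consecutive, so they are either all open or all closed.

**Step 4: the clock.** Arrow rules, forward rules, $F_{\rm key}$ and $\frac1n\sum_iF_i$ contribute at most
$$C\mu\sum_{j\ge0}2^{-j/2}+C(\mu+\mu')\le\tfrac12$$
to $|\partial_sF|$. Write $a_1,a_2$ for the children of $a$, and use primes for derivatives in $s$. The rest of $\partial_sF$ is
$$D=-1+2(s-T-2)_++2\sum_t\sigma_t'(1-V_t)+\sum_{a:\,j\ge1}2^j\sigma_a'\,(V_{a_1}+V_{a_2}-2V_a).$$
If $\sigma_a'\ne0$, then $a$ and its children are live, and $a$ has arrows to both children. By facts 1 and 2, all summands in the two sums are nonnegative. Since $\|\nabla F(x)\|\le2\varepsilon_0<1/2$, we must have $|D|<1$.

If $s\le3$, then $D=-1$. If $s\ge T+3$, then $D\ge1$. So $3<s<T+3$, and some leaf is live.

Suppose that the live leaves are closed. By fact 3, leaf $1$ is not live, so $s>10$. Every integer in $(s-4,s-2)$ is then a live leaf. Hence $\sum_t\sigma_t'(1-V_t)=1$ and $D\ge1$, a contradiction. The live leaves are therefore open.

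Suppose next that $s\le T+2$. We show by induction on the level that every live node is open. Let $(j+1,t)$ be live, so that $t\le s-4\cdot2^j$. Let $t'$ be the largest multiple of $2^j$ not exceeding $s-2\cdot2^j$. Then $t\le t'\le T$, the node $(j,t')$ is live, and $(j,t')\to(j+1,t)$. Fact 2 completes the induction. Both sums in $D$ now vanish, so $D=-1$, again a contradiction.

Thus $T+2<s<T+3$. Leaf $T$ is live, and hence open. ∎

### F.3 Proof of Lemma 3

We first show that noisy shares hide an unpredictable sparse table.

**Lemma 5.** Let $X$ be a random table with finitely many values, independent of $M,\alpha,\beta$. Suppose that
$$\mathbb E\,\big\|\mathbb E[XX^\top\mid M+\theta X]\big\|\le\zeta\qquad\text{for all }\theta\in[0,1].$$
Let $\Pi_\theta$ be the transcript of a deterministic two-party $B$-bit protocol on the inputs $(\theta X+M+\eta\alpha,\ M+\eta\beta)$. Then $(X,\Pi_1)$ and $(X,\Pi_0)$ are within total variation distance $\sqrt{2B\zeta}/\eta$.

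*Proof.* Let $\mathsf h^2(P,Q)=\sum_\pi\big(\sqrt{P(\pi)}-\sqrt{Q(\pi)}\big)^2$. The quantity $\mathsf h$ dominates total variation distance.

Fix $X$ and $M$. Let $P_{\theta\theta'}$ be the transcript law on the inputs $(\theta X+M+\eta\alpha,\ \theta'X+M+\eta\beta)$. By the rectangle property, $P_{\theta\theta'}(\pi)=a_\theta(\pi)b_{\theta'}(\pi)$ for some nonnegative factors. Therefore
$$\sqrt{P_{00}P_{10}}+\sqrt{P_{01}P_{11}}=\sqrt{a_0a_1}\,(b_0+b_1)\ge2\sqrt{P_{00}P_{11}}.$$
Summing over transcripts gives $\mathsf h^2(P_{00},P_{10})\le2\,\mathsf h^2(P_{00},P_{11})$.

Let $\mathcal I(y)$ be the Fisher information matrix, with respect to $y$, of the transcript on the inputs $(y+\eta\alpha,\ y+\eta\beta)$. The score of a transcript $\pi$ is $\eta^{-1}\mathbb E[\alpha+\beta\mid\pi]$. The transcript has entropy at most $B$, so Fact 2 gives $\operatorname{tr}\mathcal I(y)\le4B/\eta^2$ for every $y$. Differentiating $\sqrt{P_{\theta\theta}}$ in $\theta$ and applying Cauchy–Schwarz yields
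$$\mathsf h^2(P_{00},P_{11})\le\frac14\int_0^1X^\top\mathcal I(M+\theta X)\,X\,d\theta .$$
After conditioning on $M+\theta X$, the hypothesis bounds the expectation of the integrand by $4B\zeta/\eta^2$. Hence $\mathbb E\,\mathsf h^2(P_{00},P_{10})\le2B\zeta/\eta^2$, and Jensen's inequality finishes the proof. ∎

*Proof of Lemma 3.* Call $v_t$ and all passwords of date at least $t$ *late*. Under $\mathbb P_t$, fix all vectors $G_{t',i}$, all maps $h_{t'}$ and all secrets that are not late. The late secrets remain independent and uniform. The two groups now run a two-party protocol on $(X^{\mathcal A},X^{\mathcal B})$.

Call a rule late if its trigger contains a late secret. Arrows never increase the date, and every forward rule with index at least $t$ is late. So a rule that is not late contains no late secret, even in its payload. Thus $X^\star$ is a fixed table plus $X=\sum_{e\text{ late}}X^e$, where $X^e$ is the single nonzero block of rule $e$. We absorb the fixed table into the protocol.

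We now verify the hypothesis of Lemma 5. Put $Y=M+\theta X$, and consider guessing one late secret from $Y$ and all other secrets. For its $N$ possible values $u$, the laws $P_u$ of $Y$ are Gaussian with covariance $\nu^2\mathbf I$, and their means are at squared distance at most $C_1$ from each other. Fix one of these laws as $P_*$. Then
$$\mathbb E_{P_*}(dP_u/dP_*)^2\le e^{C_1/\nu^2}=\sqrt N.$$
If a guessing rule answers $u$ on the set $E_u$, two applications of Cauchy–Schwarz bound its success probability by
$$\frac1N\sum_uP_u(E_u)\le\frac{N^{1/4}}N\sum_u\sqrt{P_*(E_u)}\le N^{-1/4}.$$
Consequently, $\mathbb E\max_c\Pr[c_e=c\mid Y]\le N^{-1/4}$ for every late rule $e$.

Payloads have squared norm at most $2$, and there are $O(T)$ rules. For every table $\xi$ of unit Euclidean norm,
$$\mathbb E[\langle\xi,X\rangle^2\mid Y]\le CT\sum_{e\text{ late}}\sum_c\Pr[c_e=c\mid Y]\,\|\xi_{e,c}\|^2\le CT\sum_{e\text{ late}}\max_c\Pr[c_e=c\mid Y].$$
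Lemma 5 therefore applies with $\zeta=CT^2N^{-1/4}$.

The password $u_T$ is uniform and is determined by $X$, while $\Pi_0$ is independent of $X$. The success probability is thus at most
$$\frac1N+\frac{\sqrt{2nrT\zeta}}{\eta}\le2^{-m}+CT^2\sqrt{mnrT}\;2^{-m/8}\le\frac1{1000T},$$
provided that $C_m$ is large enough. ∎

### F.4 Proof of Lemma 4

Let $n'=|\mathcal B|\ge n/2$ and $q=rT$. A transcript $\pi$ of positive probability corresponds to a product set of probability $\rho_\pi=\prod_{i\in\mathcal B}\rho_{\pi,i}$. Given $\pi$, the vectors $G_i=(G_{t,i})_t\in\mathbb R^q$, $i\in\mathcal B$, are independent, with densities at most $2^{-q}/\rho_{\pi,i}$. Fact 3 and the arithmetic–geometric mean inequality give
$$\mathsf M\Big(\sum_{i\in\mathcal B}G_i\Big)^{-2/q}\ge\frac4e\sum_{i\in\mathcal B}\rho_{\pi,i}^{2/q}\ge n'\rho_\pi^{2/(n'q)}.$$
The conditional density of $(S_1,\dots,S_T)$ is therefore at most $(2r)^{q/2}\rho_\pi^{-1/n'}$.

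A ball of radius $\delta$ in $\mathbb R^r$ has volume at most $(18\delta^2/r)^{r/2}$. Given $\pi$, the event in the lemma thus has probability at most $Q^T(6\delta)^q\rho_\pi^{-1/n'}$. It remains to average over transcripts. By Hölder's inequality,
$$\sum_\pi\rho_\pi^{1-1/n'}\le2^{B/n'}\le2^{2B/n}.\qquad∎$$
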